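# A SHORT PROOF OF A COMPARISON THEOREM FOR TWO-STAGE ITERATIVE METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-stage methods are considered for a matrix with nonnegative inverse, a regular outer splitting, and a weak regular inner splitting. A theorem of Szyld and Jones states that, in this setting, $p$ outer steps with one inner iteration each are asymptotically at least as fast as one outer step with $p$ inner iterations. The theorem is proved here from a one-line induction and Gelfand's formula. No induced splittings, comparison theorems, convergence theorems, or Perron–Frobenius theory are needed. The proof extends to multisplittings with overlap when all inner iterations invert the same matrix. An example shows that this last restriction cannot simply be dropped.

**Key words.** two-stage iterative methods, weak regular splittings, comparison theorems, multisplittings

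**AMS(MOS) subject classification.** 65F10

## 1. Introduction and preliminaries.

Szyld and Jones [9] compared two ways of spending $p$ inner iterations on a nonsingular $n\times n$ system

$$Ax=b.$$

One may perform them all within a single outer step, or start a new outer step after each of them. The main result of that paper [9, Thm. 3.2] says that, under the nonnegativity hypotheses of Theorem 2.1 below, the second choice is asymptotically at least as fast. Its proof rests on the convergence theory of Lanzkron, Rose, and Szyld [6] and on a comparison theorem for weak regular splittings [6], [7]. In this note we prove the full result directly from the definition of the method. The proof is in §2, and overlap is treated in §3.

Inequalities between matrices or vectors are understood entrywise. We write $\rho(T)$ for the spectral radius of $T$ and $\|T\|$ for its maximum absolute row sum, so that $X\ge Y\ge0$ implies $\|X\|\ge\|Y\|$. A splitting $A=M-N$ with $M^{-1}\ge0$ is *regular* when $N\ge0$ [11], and *weak regular* when $M^{-1}N\ge0$ [8].

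An outer splitting $A=M-N$ and an inner splitting $M=B-C$ define the two-stage method with $p$ inner iterations:

$$y_0=x_i,\qquad By_{j+1}=Cy_j+Nx_i+b\quad(j=0,\dots,p-1),\qquad x_{i+1}=y_p.$$

Put $R=B^{-1}C$ and $S=B^{-1}N$. The iteration matrix $T_p$ is the coefficient of $x_i$ in $y_p$, and so it is given by

$$T_0=I,\qquad T_{j+1}=RT_j+S. \tag{1}$$

In particular, $T_1=R+S=I-B^{-1}A$.

The only result quoted in our proofs is Gelfand's formula: $\|T^i\|^{1/i}\to\rho(T)$ for every square matrix $T$ [5, Cor. 5.6.14]. Since $\|T^i\|/\|A\|\le\|T^iA^{-1}\|\le\|T^i\|\,\|A^{-1}\|$, it can be written as

$$\rho(T)=\lim_{i\to\infty}\|T^iA^{-1}\|^{1/i}. \tag{2}$$

The principle behind the proof is known: along a decreasing sequence of iterates of a monotone map, using older values can only give larger results. Arguments of this kind were used by Tsitsiklis [10] and by Bertsekas and Tsitsiklis [2] to compare parallel and asynchronous iterations. See also Elsner, Neumann, and Vemmer [4] and Elsner and Neumann [3] for the effect of delays on asymptotic rates, and Bai and Wang [1] for monotone convergence of two-stage methods. Our contribution is to observe that this principle, applied to (1) with starting value $A^{-1}$, proves the whole theorem. That starting value works because $(I-T_1)A^{-1}=B^{-1}$, an identity familiar from the classical convergence proof for weak regular splittings [8].

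## 2. A comparison of two-stage methods.

We first prove the theorem and then set the argument beside the earlier one.

### 2.1. Asymptotic rates.

THEOREM 2.1 [9]. *Suppose that $A^{-1}\ge0$, that the splitting $A=M-N$ is regular, and that the splitting $M=B-C$ is weak regular. Then $\rho(T_p)\ge\rho(T_1)^p$ for every $p\ge1$.*

*Proof.* The hypotheses give $B^{-1},R,S\ge0$, so every $T_j$ is nonnegative by (1). The matrices $X_m=T_1^mA^{-1}$, $m\ge0$, are nonnegative, and they are nonincreasing in $m$ because

$$X_m-X_{m+1}=T_1^m(I-T_1)A^{-1}=T_1^mB^{-1}\ge0.$$

We claim that

$$T_jX_m\ge X_{m+j}\qquad(j,m\ge0). \tag{3}$$

This is an equality for $j=0$. If it holds for $j$, then, since also $X_m\ge X_{m+j}$,

$$T_{j+1}X_m=RT_jX_m+SX_m\ge(R+S)X_{m+j}=X_{m+j+1},$$

which proves the claim. Starting from $X_0=A^{-1}$ and applying (3) $i$ times with $j=p$, we obtain

$$T_p^{\,i}A^{-1}\ge T_1^{\,pi}A^{-1}\ge0. \tag{4}$$

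Take norms and $i$th roots, and let $i\to\infty$. By (2), $\rho(T_p)\ge\rho(T_1^p)=\rho(T_1)^p$. □

The proof uses only the nonnegativity of $A^{-1}$, $B^{-1}$, $B^{-1}C$, and $B^{-1}N$. It also compares the two methods after finitely many steps. If $Ax_0\ge b$, multiply (4) on the right by $Ax_0-b$. For the initial error $e_0=x_0-A^{-1}b$ this gives $T_p^{\,i}e_0\ge T_1^{\,pi}e_0\ge0$ for every $i$.

### 2.2. Relation to the earlier proof.

The only earlier proof of Theorem 2.1 known to us is that of [9]. For $T=T_p$ and $T=T_1^p$ it forms the induced splitting $A=M_T-N_T$, where $M_T=A(I-T)^{-1}$. It then expands the two matrices $M_T^{-1}$ as geometric sums, compares them, and applies the comparison theorem [9, Thm. 3.1]. That theorem requires both induced splittings to be convergent and weak regular. For at least one of them it also requires $N_Tz\ge0$, where $z\ge0$ is an eigenvector of $T$ for $\rho(T)$. For this sign condition, [9] refers to [6].

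None of these steps occurs in §2.1. Avoiding the sign condition is useful in itself, since it does not follow from the hypotheses as stated. Take $N=0$ and

$$A=M=\begin{bmatrix}2&-1\\-1&2\end{bmatrix},\qquad B=\begin{bmatrix}4&-1\\-2&2\end{bmatrix},\qquad C=\begin{bmatrix}2&0\\-1&0\end{bmatrix}. \tag{5}$$

Then $A^{-1}\ge0$, $B^{-1}\ge0$, and $B^{-1}C=\operatorname{diag}(1/2,0)$, so the hypotheses of Theorem 2.1 hold. Both $T_p$ and $T_1^p$ equal $T=\operatorname{diag}(2^{-p},0)$, and $z=(1,0)^{\mathsf T}$ up to a positive factor. However,

$$N_Tz=\frac{1}{2^p-1}\begin{bmatrix}2\\-1\end{bmatrix}$$

has a negative entry. The proof in §2.1 covers such cases without change.

## 3. Multisplittings with overlap.

Consider splittings $A=M_k-N_k$ and $M_k=B_k-C_k$, together with diagonal weights $D_k\ge0$ $(k=1,\dots,K)$ whose sum is $I$. Let $T_{k,p}$ be the matrix (1) for the $k$th pair of splittings. The two-stage multisplitting method of [9, §2] has the iteration matrix

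$$W_p=\sum_kD_kT_{k,p}.$$

The case in which the supports of the weights overlap was examined experimentally in [9, §4]. Our argument allows overlap, provided that the matrices $B_k$ coincide.

THEOREM 3.1. *Suppose that $A^{-1}\ge0$, that each $A=M_k-N_k$ is regular, that each $M_k=B_k-C_k$ is weak regular, and that $B_1=\dots=B_K=B$. Then $\rho(W_p)\ge\rho(W_1)^p$ for every $p\ge1$.*

*Proof.* For every $k$ we have $T_{k,1}=I-B^{-1}A=W_1$. Hence (3) gives $T_{k,p}X_m\ge X_{m+p}$ with the same sequence $X_m=W_1^mA^{-1}$ for all $k$. Multiplying on the left by $D_k$ and summing, we get $W_pX_m\ge X_{m+p}$. Since $W_p\ge0$, it follows that $W_p^{\,i}A^{-1}\ge W_1^{\,pi}A^{-1}\ge0$, and (2) completes the proof. □

For a nonsingular M-matrix, this includes overlapping block Jacobi with point Jacobi inner iterations. There $B$ is the diagonal of $A$, and $M_k$ retains this diagonal and the entries of the $k$th block.

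If the $B_k$ differ, the conclusion can fail. Let $A$ be as in (5), and take $K=2$, $M_1=M_2=A$, and $D_1=D_2=I/2$. Let $B_1$ and $B_2$ be the lower and upper triangular parts of $A$, including the diagonal. All the splittings are regular, and $T_{k,p}=R_k^p$, where

$$R_1=\begin{bmatrix}0&1/2\\0&1/4\end{bmatrix},\qquad R_2=\begin{bmatrix}1/4&0\\1/2&0\end{bmatrix},\qquad W_1=\frac18\begin{bmatrix}1&2\\2&1\end{bmatrix}.$$

From $R_k^2=R_k/4$ we get $W_p=4^{1-p}W_1$. Thus, for every $p\ge2$,

$$\rho(W_p)=\frac38\left(\frac14\right)^{p-1}<\left(\frac38\right)^p=\rho(W_1)^p.$$

## 4. Concluding remarks.

Under the hypotheses of Theorem 2.1, the inequality of Szyld and Jones follows from the monotonicity of the sequence $T_1^mA^{-1}$. During its inner iterations, the two-stage method applies $B^{-1}N$ to an old value, and along this sequence an old value is never smaller than a new one. The resulting inequality holds entrywise at every outer step. Because $A^{-1}$ is nonsingular, Gelfand's formula turns it into an inequality between spectral radii.

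## REFERENCES

[1] Z.-Z. BAI AND D.-R. WANG, *The monotone convergence of the two-stage iterative method for solving large sparse systems of linear equations*, Appl. Math. Lett., 10 (1997), pp. 113–117.

[2] D. P. BERTSEKAS AND J. N. TSITSIKLIS, *Convergence rate and termination of asynchronous iterative algorithms*, in Proceedings of the 1989 International Conference on Supercomputing, Crete, Greece, June 1989.

[3] L. ELSNER AND M. NEUMANN, *Monotonic sequences and rates of convergence of asynchronized iterative methods*, Linear Algebra Appl., 180 (1993), pp. 17–33.

[4] L. ELSNER, M. NEUMANN, AND B. VEMMER, *The effect of the number of processors on the convergence of the parallel block Jacobi method*, Linear Algebra Appl., 154–156 (1991), pp. 311–330.

[5] R. A. HORN AND C. R. JOHNSON, *Matrix Analysis*, Cambridge University Press, Cambridge, 1985.

[6] P. J. LANZKRON, D. J. ROSE, AND D. B. SZYLD, *Convergence of nested classical iterative methods for linear systems*, Numer. Math., 58 (1991), pp. 685–702.

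[7] I. MAREK AND D. B. SZYLD, *Comparison theorems for weak splittings of bounded operators*, Numer. Math., 58 (1990), pp. 387–397.

[8] J. M. ORTEGA AND W. C. RHEINBOLDT, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

[9] D. B. SZYLD AND M. T. JONES, *Two-stage and multisplitting methods for the parallel solution of linear systems*, SIAM J. Matrix Anal. Appl., 13 (1992), pp. 671–679.

[10] J. N. TSITSIKLIS, *A comparison of Jacobi and Gauss–Seidel parallel iterations*, Appl. Math. Lett., 2 (1989), pp. 167–170.

[11] R. S. VARGA, *Matrix Iterative Analysis*, Prentice-Hall, Englewood Cliffs, NJ, 1962.
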